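\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\emptyset}{\varnothing}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\load}{\mathrm{load}}

\title{The Worst-Case Trade-off between Curing Budget\\ and Extinction Time in SIS Epidemic Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how the extinction time of a controlled susceptible-infected-susceptible (SIS) process depends on the curing budget. Consider any weighted network, directed or not, with $n$ nodes and maximum weighted degree $d$, and let $r\geq d\ln n$. Suppose that some policy, curing at total rate $r$ and suspending contacts of total weight $r$, ends the epidemic by time $e^{r/d}/r$ with probability at least $e^{-r/d}$. We prove that, for every integer $L\geq1$, curing alone with budget $O(Lr)$ ends it in time $O(Ln^{1+1/L}/r)$. The bound holds with probability at least $1/2$ for any given initial set, and in expectation when all nodes start infected. All constants are absolute. The fast policy is shown to exist, but is not claimed to be efficiently computable.

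We then show that the exponent has the optimal order. Call the infimum of such $r$ the critical budget. For every $L$ there are planar networks of maximum degree four on which $L$ times the critical budget still requires expected time $n^{1+\Omega(1/L)}$ from full infection, even with contact restrictions. Hence, for $L$ above an absolute constant, the worst-case exponent of the extinction time is $1+\Theta(1/L)$.
\end{abstract}

\section{Introduction}
A planner who faces an epidemic needs to know how much treatment capacity makes elimination possible, and how much time is saved by adding more. The Markov SIS model on a contact network~\citep{GMT05} gives both questions a precise form. A controller divides a total curing rate $r$ among the $n$ nodes and tries to reach the state with no infection. If all nodes start infected, the expected time is at least $n/r$.

Static allocations were analyzed by \citet{BCGS10}. For dynamic allocation on unweighted graphs, the CURE policy of \citet{DOT14} has expected extinction time $O(n/r)$ when $r\geq4\calW$ and $r\geq16d\log_2n$, where $\calW$ is the cutwidth and $d$ is the maximum degree. \citet{SKV14} proved a related bound for fixed priority orders. \citet{YSWPJ22} gave a polynomial-time version of CURE for weighted networks with budget $O(\calW\log^2n+d\log n)$. They also combined curing with network design, in which the controller temporarily lowers edge weights. An $O(\log n)$-approximation for cutwidth has since been given by \citet{Ana26}.

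Much less is known for budgets below the cutwidth. \citet{DOT15,DOT17} set the goal of separating networks with polynomial extinction time from those with exponential extinction time. They established such a transition, within a constant factor in the budget, for bounded-degree graphs with $\calW=\Omega(n)$. These results do not say whether a general network has such a transition, or how the time decreases once elimination becomes possible. They also leave open how much contact restrictions add to optimal curing, an interaction that \citet{YSWPJ22} single out for theoretical study.

\subsection{Contributions}
We define the \emph{critical budget} $r^*$ by a very weak requirement. It is the infimum of the budgets $r\geq d\ln n$ with which curing and contact restrictions together have an $e^{-r/d}$ chance of ending the epidemic by time $e^{r/d}/r$.

Theorem~\ref{thm:upper} shows that this weak requirement already implies near-linear extinction. On every weighted network, a budget $O(r^*/\epsilon)$ suffices for time $O(\epsilon^{-1}n^{1+\epsilon}/r^*)$, without contact restrictions. The bound holds with constant probability for any initial set, and in expectation for full infection. Nothing is assumed about the cutwidth, the degrees or the weights. Thus the passage from time exponential in $r/d$ to near-linear time always takes place within a constant factor in the budget.

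Theorem~\ref{thm:lower} shows that the factor $1/\epsilon$ is necessary, even on planar graphs of maximum degree four. In particular, no fixed multiple of $r^*$ guarantees time $O(n/r)$. Between the exponential and the linear regimes there can be a polynomial regime that spans an arbitrarily large ratio of budgets.

Several tools come from earlier work. Lemma~\ref{lem:track} extends the analysis of CURE, and Lemma~\ref{lem:uncross} is the uncrossing argument of \citet{BS91}. Lemma~\ref{lem:doob} uses Doob's transform, and one calculation in Lemma~\ref{lem:good} resembles the rounding analysis of \citet{KT02}. \citet{BL21} use long paths to delay recontamination in a deterministic search game, and our lower bound uses long paths for the same purpose. The main new steps are a way to cure on demand a set that a slow policy cured only by chance, and a network whose delays cannot be interrupted once they are in use.

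\subsection{Outline}
Section~\ref{sec:pre} gives the notation and the model, and Section~\ref{sec:form} formulates the problem. Section~\ref{sec:upper} constructs the fast policy. Section~\ref{sec:lower} proves the matching lower bound, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}
In this section we fix the notation and describe the two classes of policies.

\subsection{Concepts and Notations}
A network $G$ has a set $V$ of $n\geq3$ nodes and a weight $w_{uv}\geq0$ for each ordered pair of distinct nodes. Undirected graphs have $w_{uv}=w_{vu}$. Let $d=\max_u\sum_vw_{uv}>0$ and $w(A,v)=\sum_{u\in A}w_{uv}$. A \emph{bag} is a subset of $V$, and $G[S]$ is the network induced on a bag $S$. The \emph{cut} of $A$ in $G[S]$ is
\[
c_S(A)=\sum_{u\in S\cap A,\ v\in S\setminus A}w_{uv}.
\]
It is submodular in $A$ and nondecreasing in $S$.

\subsection{Epidemic Model}
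Let $I(t)$ be the infected bag at time $t$. A node $v\notin I(t)$ is infected at rate $w(I(t),v)$, and a node $v\in I(t)$ is cured at rate $\rho_v(t)$. The extinction time is $\tau=\inf\{t:I(t)=\emptyset\}$.

A \emph{curing policy with budget $r$} chooses the rates subject to $\sum_v\rho_v(t)\leq r$. A \emph{joint policy with budget $r$} may also replace each $w_{uv}$ by $w_{uv}-\Delta_{uv}(t)$, where $0\leq\Delta_{uv}(t)\leq w_{uv}$ and $\sum_{u,v}\Delta_{uv}(t)\leq r$ at all times. The last sum is the design cost of \citet{YSWPJ22}. Policies may use the whole history and private randomness.

\section{Problem Formulation}\label{sec:form}
We measure budgets against the smallest one that gives any appreciable chance of success.

\begin{definition}
A budget $r\geq d\ln n$ is \emph{feasible} for a bag $A$ if some joint policy with budget $r$, started from $I(0)=A$, satisfies
\[
\Prob\big(\tau\leq e^{r/d}/r\big)\geq e^{-r/d}.
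\]
The \emph{critical budget} $r^*(A)$ is the infimum of the feasible budgets, and $r^*=r^*(V)$.
\end{definition}

Feasibility is preserved when $r$ increases. By definition, if $d\ln n\leq r<r^*(A)$, then under every joint policy the epidemic survives until time $e^{r/d}/r$ with probability above $1-e^{-r/d}$. We make no claim about budgets below $d\ln n$. A floor of the same order is assumed for CURE.

Let $T_G(R)$ be the least expected extinction time from $I(0)=V$ over curing policies with budget $R$. The product $R\,T_G(R)$ is at least $n$.

\begin{problem}\label{prob}
Determine the worst-case exponent at $L$ times the critical budget,
\[
\xi(L)=\limsup_{n\to\infty}\ \sup_{G:\,|V|=n}\frac{\ln\big(Lr^*\,T_G(Lr^*)\big)}{\ln n}.
\]
\end{problem}

It is not evident that $\xi(L)$ is finite for any $L$.

\section{Curing Policy}\label{sec:upper}
In this section we prove the following theorem.

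\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $r$ be feasible for a bag $A$ in a network $G$, and let $L\geq1$ be an integer. Then some curing policy with budget $CLr$, started from $A$, satisfies
\[
\Prob(\tau>t)\leq e^{-r/d}+\frac{CL\,n^{1+1/L}}{rt}\qquad\text{for all }t>0.
\]
If $A=V$, then also $T_G(CLr)\leq CL\,n^{1+1/L}/r$.
\end{theorem}

We divide a sample path of the slow policy at the times when its cut is $O(r)$. Uncrossing turns the bags seen at these times into a decreasing chain. Each piece of the chain was cured within a single excursion of the path. We cure the few large pieces by imitating such excursions, and we recurse on the small ones. The difficulty is that a piece is chosen with hindsight, so a fresh excursion may be very unlikely to cure it again.

\subsection{Envelopes}
We first design a simulated infected bag, and then keep the real one close to it.

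\begin{definition}
An \emph{envelope} on $G[S]$ is a process $X(t)\subseteq S$, simulated by the controller up to a stopping time $\sigma$ called its \emph{duration}. The simulation may have a hidden state. Nodes change one at a time: $v\in X$ leaves with intensity $\mu_v(t)$, and $v\in S\setminus X$ joins with intensity $\lambda_v(t)$. The intensities are bounded and predictable. In addition, at a locally finite set of stopping times, $X$ may be \emph{reset} to a superset. The \emph{load} is
\[
\load(t)=\sum_{v\in X}\mu_v(t)+\sum_{v\in S\setminus X}\big(w(X,v)-\lambda_v(t)\big)^+.
\]
\end{definition}

For example, $I(t)$ under a joint policy with budget $r$ is an envelope with load at most $2r$. Two operations will be used repeatedly.
\begin{itemize}
\item \emph{Restriction.} If $P\subseteq S$, then $X\cap P$ is an envelope on $G[P]$ with no larger load.
\item \emph{Embedding.} If $X$ is an envelope on $G[P]$, where $P\subseteq S$, and $B\subseteq S\setminus P$, then $B\cup X$ is an envelope on $G[S]$. Its load is larger by at most $c_S(B)+c_S(B\cup P)$, because every new cut edge leaves $B$ or leaves $B\cup P$.
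\end{itemize}

\begin{lemma}\label{lem:track}
Let $X$ be an envelope on $G$ with $X(0)\supseteq I(0)$. Suppose that $b\geq d$, that $b\,\E\sigma\leq e^{b/d}$, and that almost surely
\begin{equation}\label{eq:bucket}
\int_s^t\load(u)\,du\leq b\,(t-s+1/d)\qquad\text{for all }s\leq t\leq\sigma.
\end{equation}
Then there are a curing policy with budget $22b$ and a stopping time $\sigma'$ such that
\[
\E\sigma'\leq\E\sigma+1/d,\qquad \Prob(I(\sigma')\neq\emptyset)\leq\Prob(X(\sigma)\neq\emptyset)+e^{-3b/d}.
\]
\end{lemma}

\begin{proof}
The controller couples $X$ with $I$ as follows. For $v\notin I\cup X$ let $a_v=w(I,v)$. When $v$ is infected, it joins $X$ with probability $\min\{1,\lambda_v/a_v\}$. It also joins spontaneously at rate $(\lambda_v-a_v)^+$. All other transitions use private clocks. This preserves the law of $X$.

Let $D=I\setminus X$, and put the whole budget on a node of $D$ whenever $D\neq\emptyset$. If $X(\sigma)\neq\emptyset$, stop at $\sigma$. Otherwise keep $X=\emptyset$, which has zero load, and stop when $I=\emptyset$. In either case, stop earlier if $|D|\geq10b/d$, which we call an \emph{overflow}. Let $\sigma'$ be the time of stopping.

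Since $a_v\leq w(X,v)+w(D,v)$, the size $|D|$ increases by one at rate at most $\load+d|D|\leq\load+10b$. While positive, it decreases at rate at least $22b$. Consider a period with $D\neq\emptyset$ that starts at time $s$ with $|D|=1$. During this period,
\[
2^{|D(t)|}\exp\Big(-\int_s^t(\load(u)-b)\,du\Big)
\]
is a supermartingale. By \eqref{eq:bucket}, the period ends in an overflow with probability at most $2e^{b/d}2^{-10b/d}\leq e^{-5b/d}$. Periods start at rate at most $\load$, so their expected number is at most $b\,\E\sigma+b/d\leq2e^{b/d}$. Hence an overflow has probability at most $e^{-3b/d}$.

After time $\sigma$, the size $|D|$ starts below $10b/d$ and has drift at most $-12b$. The expected remaining time is therefore at most $1/d$.
\end{proof}

For the rest of this section we fix the feasible budget $r$ and write $K=r/d\geq\ln3$.

\begin{definition}
An envelope has \emph{width} $b$ if its load is at most $b$ outside a family of disjoint time intervals, called \emph{bursts}, where each burst has length at least $1/d$ and satisfies $\int(\load-b)^+\leq20K$.
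\end{definition}

Width is preserved by restriction and by running envelopes one after another. Embedding increases it by at most $c_S(B)+c_S(B\cup P)$.

\subsection{Conditioned Excursions}
Let $\alpha=re^{-K}$. For $A\subseteq S$, let $\nu(S,A)$ be the maximum of $\E e^{-\alpha\tau}$ over joint policies with budget $r$ on $G[S]$ started from $A$. We use two standard facts.

First, $\nu(S,A)\geq\nu(S',A')$ whenever $S\subseteq S'$ and $A\subseteq A'$. Indeed, the controller can simulate the larger process, copy its actions, and keep the real infected bag inside the simulated one by the usual monotone coupling.

Second, this is a discounted Markov decision problem with finitely many states, and its rates are affine on a polytope of actions. So it has a stationary optimal policy~\citep{Put94}. By the first fact, this policy can be chosen to cure at total rate exactly $r$ until extinction. We fix one for each $S$ and call the resulting Markov chain the \emph{optimal chain} on $G[S]$.

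A bag $A\subseteq S$ is \emph{low} if $c_S(A)\leq7r$. An \emph{excursion} from a nonempty bag runs the optimal chain until the first jump that lands on a low bag. The next lemma turns an unlikely outcome of an excursion into a likely one.

\begin{lemma}\label{lem:doob}
Let $|S|\geq K$. Suppose that an excursion from $A$ ends in a family $\calF$ of low bags with probability at least $e^{-6K}$. Then there is an envelope on $G[S]$ that starts at $A$, has mean duration at most $8|S|/r$, satisfies $\int(\load-5r)^+\leq20K$, and ends in $\calF$ with probability at least $1-e^{-2K}$.
\end{lemma}

\begin{proof}
Treat the starting state as a separate copy of $A$, and make the low bags absorbing. Let $\kappa(x,y)$ be the jump rates and let $\varphi(x)$ be the probability of absorption in $\calF$. Conditioned on this event, the chain has rates $\kappa(x,y)\theta(x,y)$, where $\theta(x,y)=\varphi(y)/\varphi(x)$. Since $\varphi$ is harmonic, $\sum_y\kappa\theta=\sum_y\kappa$. Define
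\[
\gamma(x)=\sum_y\kappa\,(\sqrt\theta-1)^2=2\sum_y\kappa\,(\theta-\sqrt\theta).
\]
The conditioned generator maps $\varphi^{-1/2}$ to $-\frac12\gamma\varphi^{-1/2}$. Hence $\varphi^{-1/2}\exp(\frac12\int_0^t\gamma)$ is a nonnegative martingale along the conditioned chain. Let $\zeta$ be the absorption time. As $\varphi=1$ at absorption, $\E\exp(\frac12\int_0^\zeta\gamma)\leq e^{3K}$. It follows that
\begin{equation}\label{eq:gamma}
\E\int_0^\zeta\gamma\leq6K,\qquad\Prob\Big(\int_0^\zeta\gamma\geq10K\Big)\leq e^{-2K}.
\end{equation}
Completing squares gives, for every $\theta\geq0$,
\begin{equation}\label{eq:theta}
\tfrac12-(\sqrt\theta-1)^2\leq\theta\leq2+2(\sqrt\theta-1)^2.
\end{equation}

At a bag that is not low, the original infection rate is at least $6r$ after the weight reductions. By \eqref{eq:theta}, the size of the conditioned bag has drift at least $3r-2r-2\gamma$ there. At the starting state the drift is at least $-2r-2\gamma$, and the mean holding time is at most $1/r$. Dynkin's formula and \eqref{eq:gamma} give $|S|\geq r\,\E\zeta-3-12K$. Thus $\E\zeta\leq16|S|/r$.

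Now run the conditioned chain at double speed. By \eqref{eq:theta}, its load is at most
\[
\sum_{\text{cures}}2\kappa\theta+r+\sum_{\text{infections}}\kappa\,(1-2\theta)^+\leq5r+4\gamma,
\]
where the term $r$ accounts for the weight reductions. Stop early if $\int(\load-5r)^+$ reaches $20K$. In the original time scale this requires $\int_0^\zeta\gamma\geq10K$, so \eqref{eq:gamma} completes the proof.
\end{proof}

\subsection{Decomposition into Good Pieces}
Fix an integer $q\geq2$ and a bag $S$ with $|S|\geq K$.

\begin{definition}
A bag $P\subseteq S$ is \emph{good} if there is an envelope on $G[P]$ that starts at $P$, has width $33r$ and mean duration at most $144q|S|/r$, and ends at a bag $R$ with $|R|\leq|S|/q$ and $c_P(R)\leq28r$.
\end{definition}

By restriction, subsets of good bags are good. The following lemma removes the hindsight.

\begin{lemma}\label{lem:good}
Let an excursion from $A\subseteq S$ end at $A'$. The probability that $A\setminus A'$ is not good is less than $e^{-6K}$.
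\end{lemma}

\begin{proof}
Suppose otherwise, and let $\calF$ be the family of low bags $A'$ for which $A\setminus A'$ is not good. A \emph{trial} on $G[A]$ waits at the bag $A$ for time $1/d$, which has zero load. It then follows the envelope of Lemma~\ref{lem:doob}, restricted to $A$. A \emph{run} repeats trials, with a reset to $A$ after each failure, until the unrestricted envelope ends at some $A'\in\calF$. Taking each trial as a burst, a run has width $5r$. A trial has mean duration at most $9|S|/r$ and succeeds with probability at least $1/2$. So a run has mean duration at most $18|S|/r$.

Let $Y=A\setminus A'$ be the random set removed by a run. It is never good, and it satisfies $c_A(A\setminus Y)\leq c_S(A')\leq7r$. We reach a contradiction by showing that some possible value of $Y$ is good.

Let $J=4q$, and let $P,Y_1,\dots,Y_J$ be independent copies of $Y$. Put $R_j=P\setminus(Y_1\cup\dots\cup Y_j)$ and $R_0=P$. With $x_v=\Prob(v\in Y)$, we have
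\[
\E|R_J|=\sum_{v\in A}x_v(1-x_v)^J\leq|S|/J.
\]
For $u,v\in A$, let $y_{uv}=\Prob(u\notin Y,\ v\in Y)$ and $z_{uv}=\Prob(u\in Y\text{ or }v\in Y)$. The pair $(u,v)$ contributes to some $c_P(R_j)$ only if two independent events occur. First, both nodes lie in $P$, which has probability at most $z_{uv}$. Second, the first $Y_j$ that meets $\{u,v\}$ contains $v$ but not $u$, which has probability at most $y_{uv}/z_{uv}$. Pairs with $z_{uv}=0$ never contribute. Therefore
\[
\E\max_{j\leq J}c_P(R_j)\leq\sum_{u,v\in A}w_{uv}\,y_{uv}=\E\,c_A(A\setminus Y)\leq7r.
\]
By Markov's inequality, with probability at least $1/2$,
\begin{equation}\label{eq:cover}
|R_J|\leq|S|/q\qquad\text{and}\qquad c_P(R_j)\leq28r\quad\text{for all }j\leq J.
\end{equation}
Fix a possible value of $P$ for which \eqref{eq:cover} has conditional probability at least $1/2$.

We build an envelope on $G[P]$ in $J$ stages. Stage $j$ performs a fresh run, restricted to $R_{j-1}$ and embedded in $G[P]$ with $B=\emptyset$. It ends at $R_j$. As soon as a condition in \eqref{eq:cover} fails, we reset to $P$ and begin again. The width is $5r+28r$, and the mean duration is at most $2J\cdot18|S|/r$. So $P$ is good, a contradiction.
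\end{proof}

\begin{lemma}\label{lem:uncross}
Let $S=A_0,A_1,\dots,A_N=\emptyset$ be low bags. Then there are low bags $S=B_0\supseteq B_1\supseteq\dots\supseteq B_N=\emptyset$ with $B_{i-1}\setminus B_i\subseteq A_{i-1}\setminus A_i$ for all $i$.
\end{lemma}

\begin{proof}
Among the sequences that meet all requirements except nesting, choose one that minimizes $\sum_ic_S(B_i)$ and then $\sum_i|B_i|$. Suppose that $B_i\not\subseteq B_{i-1}$, so that $1<i<N$. If $c_S(B_{i-1}\cap B_i)\leq c_S(B_i)$, replace $B_i$ by the intersection. Otherwise submodularity gives $c_S(B_{i-1}\cup B_i)<c_S(B_{i-1})$, and we replace $B_{i-1}$ by the union. Neither change enlarges any difference $B_{j-1}\setminus B_j$, and each contradicts minimality.
\end{proof}

Call $S$ \emph{viable} if $\nu(S,S)\geq e^{-3K}$. Subsets of viable bags are viable.

\begin{lemma}\label{lem:chain}
If $S$ is viable and $|S|\geq K$, then there are low bags $S=B_0\supseteq\dots\supseteq B_N=\emptyset$ such that every piece $P_i=B_{i-1}\setminus B_i$ is good.
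\end{lemma}

\begin{proof}
Run the optimal chain from $S$, together with an independent exponential deadline of rate $\alpha$. Extinction precedes the deadline with probability $\nu(S,S)\geq e^{-3K}$. The expected number of cures before the deadline is at most $r/\alpha=e^K$. Infections never outnumber cures, because the chain starts at $S$. So the expected number of excursions begun before the deadline is at most $1+2e^K\leq3e^K$.

By Lemma~\ref{lem:good}, the probability that one of them removes a set that is not good is at most $3e^{-5K}<e^{-3K}$. Hence some sequence of low bags leads from $S$ to $\emptyset$ with all differences good. Apply Lemma~\ref{lem:uncross} to this sequence.
\end{proof}

\subsection{The Recursive Policy}
We now apply the decomposition to a bounded depth.

\begin{lemma}\label{lem:rec}
Let $S$ be viable and $|S|\leq q^\ell$, where $\ell\geq0$ is an integer. Then $G[S]$ has an envelope from $S$ to $\emptyset$ with width $(5+42\ell)r$ and mean duration at most $(1+144\ell q^2)|S|/r$.
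\end{lemma}

\begin{proof}
If $|S|\leq K$, remove the nodes one by one at rate $r$. The load is at most $r+d|S|\leq2r$, and the mean duration is $|S|/r$. This covers $\ell=0$.

Otherwise we use induction on $\ell$ and take the chain of Lemma~\ref{lem:chain}. A piece with $|P_i|\leq|S|/q$ is emptied by the induction hypothesis. For a larger piece, first run the envelope that shows it is good. Then empty the remaining bag $R$ by the induction hypothesis, embedded in $G[P_i]$ at an extra load of at most $28r$. In both cases the width on $G[P_i]$ is $(5+42(\ell-1)+28)r$.

Treat the pieces in order, embedding the $i$th envelope in $G[S]$ with $B=B_i$. This adds $c_S(B_i)+c_S(B_{i-1})\leq14r$ and gives the stated width.

There are at most $q$ large pieces, so their first phases take total mean time at most $144q^2|S|/r$. The recursive calls act on disjoint subsets of $S$. They take total mean time at most $(1+144(\ell-1)q^2)|S|/r$.
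\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $K>n$, every cut is below $r$, and curing at rate $2r$ gives $\E\tau\leq n/r$. So assume that $K\leq n$ and $A\neq\emptyset$.

Feasibility gives $\nu(V,A)\geq e^{-1-K}\geq e^{-2K}$. Let an excursion on $G$ from $A$ end at $A'$. By the Markov property and monotonicity, $\nu(V,A)\leq\E\,\nu(V,A')\leq\E\,\nu(A',A')$. So $A'$ is viable with probability at least $e^{-2K}-e^{-3K}\geq e^{-6K}$.

Start with the envelope of Lemma~\ref{lem:doob} for the family of viable low bags. If it ends at such a bag $A'$, continue with the envelope of Lemma~\ref{lem:rec} for $S=A'$, $\ell=2L$ and $q=\lceil n^{1/(2L)}\rceil$. Embedding it in $G$ adds at most $7r$ to the load. The combined envelope ends at $\emptyset$ with probability at least $1-e^{-2K}$. Since $q^2\leq4n^{1/L}$, its duration satisfies $\E\sigma\leq1200L\,n^{1+1/L}/r$.

An interval $[s,t]$ meets at most $d(t-s)+2$ bursts, and possibly the initial phase. Therefore
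\[
\int_s^t\load\leq(12+84L)r(t-s)+20K\big(d(t-s)+3\big),
\]
and \eqref{eq:bucket} holds with $b=156Lr$. Moreover, $b\,\E\sigma\leq156\cdot1200L^2n^2\leq n^{156L}\leq e^{b/d}$.

Lemma~\ref{lem:track} now gives a curing policy with budget $22b$ and a stopping time $\sigma'$. As $1/d\leq n/r$,
\[
\E\sigma'\leq1201L\,n^{1+1/L}/r,\qquad\Prob(I(\sigma')\neq\emptyset)\leq e^{-2K}+e^{-3b/d}\leq e^{-K}.
\]
Markov's inequality proves the first claim. If $A=V$, then $X(0)$ contains every bag, so the procedure can be restarted after a failure. Since $e^{-K}\leq1/3$, the expected number of attempts is at most $3/2$. This proves the second claim.
\end{proof}

\section{Lower Bound for Curing and Network Design}\label{sec:lower}
In this section we show that the exponent in Theorem~\ref{thm:upper} has the right order.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for every $L\geq1$, there are arbitrarily large undirected planar graphs, with unit weights and maximum degree $4$, on which every joint policy with budget $Lr^*$ has $\E\tau\geq n^{1+c/L}$ from $I(0)=V$.
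\end{theorem}

The network has $h$ nested levels. While the controller works at the bottom, it must keep infected and susceptible regions apart at every level. At a given level it can spend rate $\Omega(m)$ to do so, or it can let the infection advance into a large delay structure. A budget well below $hm$ forces the second choice at half of the levels, and the resulting slowdowns multiply.

\subsection{The Network}
Let $h$ be an integer above a sufficiently large absolute constant, and let $m\geq h^3$ be a multiple of $6$. In this section we put
\[
p=m^{40},\qquad q=p^{2h},\qquad Q=mq,\qquad\Lambda=p^2Q,\qquad\ell_j=Q^2\Lambda^{j-1}\quad(j\geq1).
\]
The graph $G_0$ is a path with $\ell_1$ nodes, rooted at one end. For $1\leq j\leq h$, the graph $G_j$ consists of an $m\times m$ grid, rooted at a bottom corner, and one \emph{branch} for each node of the top row. A branch has the following parts.
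\begin{itemize}
\item An \emph{inner rail}, which is a path $a_1,\dots,a_p$, with $a_1$ joined to the grid node.
\item An \emph{outer rail}, which is a path $b_1,\dots,b_{p+q}$.
\item For each $i\leq p$, a \emph{rung}, which is a path with $\ell_j$ nodes whose ends are $a_i$ and $b_i$. The $p$ rungs, including their ends, form the \emph{ladder} of the branch.
\item For each $i>p$, a copy of $G_{j-1}$, called a \emph{child}, whose root is joined to $b_i$.
\end{itemize}
The network $G=G_h$ is planar and has $d=4$. Let $n_j$ be the size of $G_j$, so that $n=n_h$. Each copy of $G_j$ with $j\geq1$ has $Q$ children, and $Qn_{j-1}\leq n_j\leq Qn_{j-1}+p^2\ell_j$. Since $p^2\ell_j=Q^{j+2}\cdot p^{2j}/Q$, we obtain
\begin{equation}\label{eq:sizes}
Q^{j+2}\leq n_j\leq2Q^{j+2},\qquad n_j\leq\ell_{j+1},\qquad p^2\ell_j\leq Qn_{j-1}\leq n_j,
\end{equation}
where the last relation is for $j\geq1$. In particular, $\ln n\leq100h^2\ln m$, $m\geq40\ln n$ and $\ell_{h+1}\leq n^2$.

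\begin{lemma}\label{lem:feasible}
The critical budget of $G$ satisfies $r^*\leq66m$.
\end{lemma}

\begin{proof}
We define an envelope on $G_j$ that starts with all nodes. It makes at most $\ell_{j+1}$ removals, one at each tick of a clock of rate $m$, and its load is at most $2m+2+2j$. On $G_0$ it removes the nodes in order.

On $G_j$ it treats the branches in turn. In each branch it treats the children at $b_{p+q},\dots,b_{p+1}$ in this order, after which the branch is \emph{finished}. The child at $b_i$ is treated in three steps.
\begin{enumerate}
\item Remove the ladders of the finished branches, one ladder at a time. In each ladder take the rungs from the $p$th to the first, and sweep each rung from its outer end.
\item Run the envelope of the child. Meanwhile each node $v$ of the removed ladders joins $X$ at its natural rate $w(X,v)$. If a node of an outer rail joins, abort the whole envelope.
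\item Restore these ladders by a reset, and remove $b_i$.
\end{enumerate}
At the end, remove all ladders as in step 1, and then remove the grid row by row from the top.

Outside step 2 the cut is at most $m+2$, so the load is at most $2m+2$. In step 2 the ladders add no load, and at most two edges at $b_i$ add to the load of the child. The number of removals is at most $Q(mp\ell_j+\ell_j+1)+mp\ell_j+m^2\leq\ell_{j+1}$.

Before an abort, a removed rung fills only from its inner end, at rate $1$. To cause an abort it must advance $\ell_j-1$ times before the clock ticks $\ell_j$ times. This has probability at most $4^{\ell_j}m^{1-\ell_j}\leq2^{-\ell_1}$. Rungs are removed at most $n^2$ times in total, so an abort has probability at most $n^22^{-\ell_1}<1/8$. The mean duration is at most $n^2/m$. Lemma~\ref{lem:track} with $b=3m$ gives a policy with budget $66m$ and $\Prob(\tau\leq n^2)\geq1/2$. Since $m\geq40\ln n$, this budget is feasible.
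\end{proof}

\subsection{Typical Sample Paths}
Fix any curing policy with budget $r=hm/72$, started from $V$. Note that $m\leq r\leq m^2/72$.

A \emph{copy of level $j$} is one of the copies of $G_j$ in the construction. For $j\geq1$, its \emph{frame} consists of its grid, its rails and the roots of its children. For a copy $Y$ of level $0$, let $F_Y$ be the union of the frames of its $h$ ancestors. Then $|F_Y|\leq3hQ$.

For a time interval $J$, let $N_U^+(J)$ be the number of infections in $U$, and let $N^-(J)$ be the total number of cures. A sample path is \emph{typical} if
\begin{equation}\label{eq:typ}
N_U^+(J)\geq\frac12\int_Jc_U(I(t))\,dt-m,\qquad N^-(J)\leq2r|J|+m
\end{equation}
for every interval $J\subseteq[0,2n^2]$ and every $U$ that is a copy, a rung or a set $F_Y$.

\begin{lemma}\label{lem:typ}
The sample path is typical with probability at least $1/2$.
\end{lemma}

\begin{proof}
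From any fixed starting time, $2^{-N_U^+}\exp(\frac12\int c_U)$ and $2^{N^-}e^{-r|J|}$ are supermartingales. So for fixed $U$ and $J$, each inequality with $m/2$ in place of $m$ fails with probability at most $e^{-m/4}\leq n^{-10}$. Take a union bound over the $O(n)$ sets and the $O(n^6)$ intervals whose ends are multiples of $1/n$. Rounding the ends of a general interval changes the right-hand sides by at most $4$, since $c_U\leq2n$ and $r\leq n$.
\end{proof}

From now on we fix a typical path with $\tau\leq n^2$. A copy or rung $U$ is \emph{full} if $U\subseteq I(t)$, \emph{clean} if $U\cap I(t)=\emptyset$, and \emph{mixed} otherwise. As $U$ is connected, $c_U\geq1$ while it is mixed. A \emph{spell} is a maximal time interval in which $U$ is mixed. It is an \emph{invasion} if it leads from clean to full, and a \emph{clearing} if it leads from full to clean.

\begin{lemma}\label{lem:spell}
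Let $t$ be any time.
\begin{enumerate}
\item[(a)] In a family of disjoint copies or rungs, at most $m^4$ members are, at time $t$, in a spell that is not an invasion.
\item[(b)] If $U$ is in an invasion at time $t$ and $\ell\geq4m$, then $N_U^+([t-\ell,t+\ell])\geq\min\{|U|,\ell/4\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Such a spell starts from the full state or ends in the clean state. Suppose that it starts from the full state at time $t-u$. During $[t-u,t]$, the set has at least one cure, and at least as many cures as infections. By \eqref{eq:typ}, it has at least $\max\{1,u/2-m\}\geq(1+u)/(5m)$ cures. The members with $2^i\leq1+u<2^{i+1}$ share at most $4r2^i+m\leq5r2^i$ cures, so there are at most $25rm$ of them. Since $u\leq n^2$, there are at most $m$ values of $i$. The same count applies to spells that end in the clean state at time $t+u$. The total is at most $50rm^2\leq m^4$.

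(b) If the spell lies within the interval, every node of $U$ is infected there. Otherwise the spell covers one half of the interval, and \eqref{eq:typ} gives at least $\ell/2-m\geq\ell/4$ infections.
\end{proof}

We next \emph{select} some copies and assign to each a clearing, called its \emph{window}. Select $G$ with any of its clearings. Suppose that a copy $H$ of positive level has been selected. Over its window, the number $f(t)$ of its children that are not clean moves from $Q$ to $0$ in unit steps. So the window contains an interval $[t_1,t_2]$ with $f(t_1)=2Q/3$, $f(t_2)=Q/3$ and
\begin{equation}\label{eq:middle}
Q/3\leq f(t)\leq2Q/3\qquad(t_1\leq t\leq t_2).
\end{equation}
At least $Q/3$ children are not clean at $t_1$ and are clean at $t_2$. By Lemma~\ref{lem:spell}(a), all but at most $m^4$ of them are full or in an invasion at $t_1$. Each of these has a clearing within $[t_1,t_2]$, and we select it with that window. Thus at least $Q/4$ children of $H$ are selected, and at least $(Q/4)^h$ copies of level $0$ are selected in all.

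\subsection{Counting Infections}
For $1\leq j\leq h$, divide time into \emph{blocks} $[i\ell_j,(i+1)\ell_j)$ of level $j$. Write $B^*$ for the union of a block $B$ and its two neighbors. A \emph{cell} of level $j$ is a pair $(H,B)$, where $H$ is a selected copy of level $j$ and $B$ is a block of level $j$ that meets its window. The cell is \emph{hot} if $N_H^+(B^*)\geq p\ell_j/8$. For $j<h$, its \emph{parent} is the cell formed by the parent of $H$ and the block of level $j+1$ that contains $B$.

\begin{lemma}\label{lem:hot}
The window of every selected copy $Y$ of level $0$ contains a time $t$ with the following property. Among the $h$ cells formed by the ancestors of $Y$ and the blocks containing $t$, at least $h/2$ are hot.
\end{lemma}

\begin{proof}
Let $J$ be the window of $Y$. Clearing $Y$ takes at least $Q^2$ cures, so \eqref{eq:typ} gives $r|J|\geq Q^2/3\geq3hQ+2m$. Also $N_{F_Y}^+(J)\leq|F_Y|+N^-(J)$. Hence
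\[
\frac12\int_Jc_{F_Y}(I(t))\,dt\leq3hQ+2r|J|+2m\leq3r|J|.
\]
Choose $t\in J$ with $c_{F_Y}(I(t))\leq6r=hm/12$. The frames of different ancestors share no edge. So it suffices to find $m/6$ cut edges in the frame of each ancestor $H$ whose cell is not hot. Let $j$ be the level of $H$.

Every ladder of $H$ has a rung that is not mixed at time $t$. Otherwise Lemma~\ref{lem:spell} gives at least $(p-m^4)\ell_j/4$ infections in $[t-\ell_j,t+\ell_j]$, and the cell is hot. Likewise, fewer than $Q/6$ children of $H$ are mixed. Otherwise there are at least $(Q/6-m^4)\min\{n_{j-1},\ell_j/4\}$ such infections, which is at least $p\ell_j/8$ by \eqref{eq:sizes}.

By \eqref{eq:middle}, at least $Q/6$ children are then full, and at least $Q/3$ are clean. We can therefore pair $m/6$ branches that have a full child with $m/6$ other branches that have a clean child. For each pair, join the roots of the two children by a path. Inside each branch, the path uses the rails and a rung that is not mixed. Inside the grid, the $i$th path uses its own two columns and the $i$th row. These paths are edge-disjoint. Each contains a cut edge, which is not on a rung and so lies in the frame.
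\end{proof}

\begin{lemma}\label{lem:cells}
For $1\leq j<h$, a cell of level $j+1$ is the parent of at most $100m^4\Lambda$ cells, of which at most $100m^4\Lambda/p$ are hot. For a cell $(H,B)$ of level $1$, at most $3m^4$ selected children of $H$ have a window that meets $B$.
\end{lemma}

\begin{proof}
Let $(H,B)$ be a cell of level $j+1$, where $j\geq0$. Call a selected child of $H$ \emph{active} if its window meets $B$. By Lemma~\ref{lem:spell}(a), at most $2m^4$ of these windows contain an end of $B$. Each of the others uses at least $n_j$ cures in the closure of $B$. By \eqref{eq:sizes} and \eqref{eq:typ}, the number $a$ of active children satisfies
\[
a\leq2m^4+3r\ell_{j+1}/n_j\leq3m^4\ell_{j+1}/n_j.
\]
For $j=0$ this is the last claim.

Now let $j\geq1$. The number of infections in active children during $B^*$ is at most $an_j+N^-(B^*)\leq4m^4\ell_{j+1}$. If a block of level $j$ lies inside the window of a child, then that child has at least $\ell_j/4$ infections in the block. At most two further blocks meet each window. So $(H,B)$ is the parent of at most $16m^4\Lambda+2a\leq22m^4\Lambda$ cells. Each infection counts toward at most three of these cells. Hence at most $3\cdot4m^4\ell_{j+1}/(p\ell_j/8)=96m^4\Lambda/p$ of them are hot.
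\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemma~\ref{lem:hot} assigns to every selected copy of level $0$ a chain of cells, one at each level, with at least $h/2-1$ hot cells below the top. There are at most $\tau/\ell_h+1$ cells of level $h$, and at most $2^h$ patterns of hot levels. By Lemma~\ref{lem:cells},
\[
(Q/4)^h\leq(\tau/\ell_h+1)\cdot2^h\,(100m^4\Lambda)^{h-1}\,p^{1-h/2}\cdot3m^4.
\]
Since $\ell_h=Q^2\Lambda^{h-1}$, this gives
\[
\tau+\ell_h\geq Q^{h+2}\,p^{h/2-1}(800m^4)^{-h}\geq\tfrac12\,n\,m^{15h-40}\geq2n\,m^{10h}.
\]
Now $\ell_h\leq n$ and $\ln n\leq100h^2\ln m$, so $\tau\geq n^{1+1/(10h)}$. This also holds if $\tau>n^2$. By Lemma~\ref{lem:typ}, every curing policy with budget $hm/72$ therefore satisfies
\begin{equation}\label{eq:slow}
\Prob\big(\tau\geq n^{1+1/(10h)}\big)\geq1/2.
\end{equation}

It remains to allow contact restrictions. Put $b=132Lm$, and choose $h=\Theta(L)$ large enough that $22b\leq hm/72$. By Lemma~\ref{lem:feasible}, a joint policy with budget $Lr^*$ defines an envelope with load at most $b$. Let $T$ be its expected extinction time. We may assume that $T\leq n^2$, so that $bT\leq e^{b/d}$. Lemma~\ref{lem:track} then gives a curing policy with budget at most $hm/72$ and $\Prob(\tau>4(T+1))<1/2$. By \eqref{eq:slow}, $4(T+1)\geq n^{1+1/(10h)}$. Since $n^{1/(20h)}\geq m$, we conclude that $T\geq n^{1+1/(20h)}$. Letting $m$ grow gives arbitrarily large graphs.
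\end{proof}

The two theorems determine the order of the exponent in Problem~\ref{prob}.

\begin{corollary}
There are absolute constants $c,C',L_0>0$ such that $1+c/L\leq\xi(L)\leq1+C'/L$ for all $L\geq L_0$. The same bounds hold if $T_G$ is defined using joint policies.
\end{corollary}

\begin{proof}
For the upper bound, apply Theorem~\ref{thm:upper} with the feasible budget $2r^*$ and the integer $\lfloor L/(2C)\rfloor$. The lower bound follows from Theorem~\ref{thm:lower}, since $Lr^*\geq1$ on its graphs.
\end{proof}

\begin{remark}
Theorem~\ref{thm:upper} does not follow from the guarantee for CURE. For $L\geq24$, the large graphs of Theorem~\ref{thm:lower} must have $4\calW>Lr^*$, since otherwise that guarantee would give time $O(n/r^*)$.
\end{remark}

\section{Conclusion}\label{sec:concl}
We have shown that, for budgets of at least $d\ln n$, an exponentially small chance of elimination in exponential time can be converted into elimination in time $O_\epsilon(n^{1+\epsilon}/r)$. The conversion works on every weighted network and multiplies the budget by $O(1/\epsilon)$. This factor is optimal in the worst case, and dynamic contact restrictions of comparable cost do not improve its order.

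Two questions remain. The first is whether $L(\xi(L)-1)$ has a limit; our constants are far apart. The second is computational. The policy of Section~\ref{sec:upper} uses optimal policies on exponentially many states, and we do not know how closely a polynomial-time policy can follow the same trade-off.

\begin{thebibliography}{99}
\bibitem[Anand(2026)]{Ana26}
A.~Anand. Greedy region growing: Improved approximations for cutwidth, pathwidth, flow-expander decomposition, and more. arXiv:2610.17237, 2026.

\bibitem[Bernshteyn and Lee(2021)]{BL21}
A.~Bernshteyn and E.~Lee. Searching for an intruder on graphs and their subdivisions. arXiv:2104.01739, 2021.

\bibitem[Bienstock and Seymour(1991)]{BS91}
D.~Bienstock and P.~Seymour. Monotonicity in graph searching. \emph{Journal of Algorithms}, 12(2):239--245, 1991.

\bibitem[Borgs et~al.(2010)]{BCGS10}
C.~Borgs, J.~Chayes, A.~Ganesh, and A.~Saberi. How to distribute antidote to control epidemics. \emph{Random Structures \& Algorithms}, 37(2):204--222, 2010.

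\bibitem[Drakopoulos et~al.(2014)]{DOT14}
K.~Drakopoulos, A.~Ozdaglar, and J.~N. Tsitsiklis. An efficient curing policy for epidemics on graphs. \emph{IEEE Transactions on Network Science and Engineering}, 2014. arXiv:1407.2241.

\bibitem[Drakopoulos et~al.(2015)]{DOT15}
K.~Drakopoulos, A.~Ozdaglar, and J.~N. Tsitsiklis. A lower bound on the performance of dynamic curing policies for epidemics on graphs. In \emph{IEEE Conference on Decision and Control}, 2015. arXiv:1510.06055.

\bibitem[Drakopoulos et~al.(2017)]{DOT17}
K.~Drakopoulos, A.~Ozdaglar, and J.~N. Tsitsiklis. When is a network epidemic hard to eliminate? \emph{Mathematics of Operations Research}, 42(1):1--14, 2017.

\bibitem[Ganesh et~al.(2005)]{GMT05}
A.~Ganesh, L.~Massouli\'e, and D.~Towsley. The effect of network topology on the spread of epidemics. In \emph{IEEE INFOCOM}, pages 1455--1466, 2005.

\bibitem[Kleinberg and Tardos(2002)]{KT02}
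J.~Kleinberg and \'E.~Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. \emph{Journal of the ACM}, 49(5):616--639, 2002.

\bibitem[Puterman(1994)]{Put94}
M.~L. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.

\bibitem[Scaman et~al.(2014)]{SKV14}
K.~Scaman, A.~Kalogeratos, and N.~Vayatis. What makes a good plan? An efficient planning approach to control diffusion processes in networks. arXiv:1407.4760, 2014.

\bibitem[Yi et~al.(2022)]{YSWPJ22}
Y.~Yi, L.~Shan, S.~Wang, P.~E. Par\'e, and K.~H. Johansson. Dynamic curing and network design in SIS epidemic processes. arXiv:2211.06028, 2022.
\end{thebibliography}

\end{document}
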